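# The exact minimax risk for the CEV elasticity under sequential sampling toward the absorbing boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the elasticity $\vartheta\in(1/2,1)$ of a mean-decaying CEV diffusion can be estimated from $n$ exact observations of one path. The drift and the volatility scale are known, and each observation time may depend on the values already observed. With unrestricted lags and horizon, we find the asymptotic minimax quadratic risk on a compact parameter interval, including its constant, uniformly in the noise level $\varepsilon\in(0,1]$. If $\log(1/\varepsilon)=o(n/\log n)$, the optimal rate is $n^{3/2}/\log n$ and the optimal asymptotic variance is $24(1-\vartheta)^4$. The lower bound rests on a sharp limit on the speed at which observations can approach the absorbing boundary. An explicit design and a martingale estimating equation attain it. In this range of $\varepsilon$, the minimax rate cannot be reached with deterministic times, with lags bounded below by a power of $n$, or on a fixed horizon.

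## 1 Introduction

### 1.1 The CEV diffusion and sequential designs

We work on a filtered probability space that carries a standard Brownian motion $W$ and an independent uniform random seed $U$, available at time $0$.

**Definition 1.1 (CEV model).** For $\mu<0$, $\nu>0$, $\varepsilon\in(0,1]$ and $1/2<\vartheta<1$, let $X$ be the nonnegative solution of
$$
dX_t=\mu X_t\,dt+\varepsilon\nu X_t^{\vartheta}\,dW_t,\qquad X_0=x_0>0. \tag{1.1}
$$
The exponent $\vartheta$ is the elasticity. The process is absorbed at the time $\tau_0:=\inf\{t:X_t=0\}$.

**Definition 1.2 (Sequential design).** A design of size $n$ is a sequence $0=t_0<t_1<\dots<t_n<\infty$ in which $t_i$ is a measurable function of $(U,X_{t_1},\dots,X_{t_{i-1}})$. An estimator is a measurable function of $(U,X_{t_1},\dots,X_{t_n})$. Both may depend on the known parameters. We write $\mathcal G_i:=\sigma(U,X_{t_1},\dots,X_{t_i})$.

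The observer therefore sees nothing between observations and cannot return to an earlier time. In particular, hitting times are not available as observation times.

Ning and Shimizu [16] study (1.1) on an equidistant grid over a fixed interval. They construct an asymptotically normal estimator of $\vartheta$ with rate $\varepsilon^{-1}$, in a regime where $\varepsilon\to0$ and $n\varepsilon^3\to\infty$. Their construction uses a strictly positive auxiliary process to avoid the absorbing boundary. We ask for the best accuracy that any $n$ observations of the same model can provide. The answer is governed by that boundary.

### 1.2 Literature review

#### 1.2.1 Elasticity and Small-Noise Inference

Reading the elasticity from the relation between log-variance and log-level goes back to Beckers [1]. Realized-variance estimators of this kind serve as preliminary estimators in [15] and [16]. We reuse the local version of [16].

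For small-noise diffusions with regular coefficients, diffusion parameters can be estimated at rate $\sqrt n$ from an equidistant sample. This was shown by Sørensen and Uchida [17] and by Gloter and Sørensen [9]. Guy, Larédo and Vergu [11] removed the condition linking the noise level and the mesh. The benchmark to be improved is therefore $\sqrt n$, which is already faster than the rate in [16].

#### 1.2.2 The Choice of Observation Times

The closest asymptotic theory is that of Genon-Catalot and Jacod [6, 7], who treat deterministic and random sampling of nondegenerate diffusions on a bounded interval. There the design affects the limiting information, while the rate remains $\sqrt n$. Javeed and Hooker [13] consider designs of the type in Definition 1.2 on a finite horizon. They maximize Fisher information by a dynamic program, which they solve numerically.

For diffusions killed at a threshold, Bibbona and Ditlevsen [2] note that information stops accumulating at the killing time, and they use many independent paths. Forward adaptive sampling also appears in the strong approximation of CIR processes [18], where the aim is to recover the solution rather than a parameter. We know of no earlier sharp risk bound over all sequential designs for an absorbed diffusion.

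### 1.3 Contributions and paper organization

Define
$$
\mathcal I_{n,\varepsilon}(\vartheta):=2n\int_0^1\Big(\frac{\log(1/\varepsilon)}{1-\vartheta}+\frac{u\,n}{4(1-\vartheta)^2\log n}\Big)^2du. \tag{1.2}
$$
We prove that no design has Fisher information above $(1+o(1))\mathcal I_{n,\varepsilon}(\vartheta)$. We also construct a design and an estimator, neither of which uses $\vartheta$, with mean squared error $(1+o(1))/\mathcal I_{n,\varepsilon}(\vartheta)$. Both statements assume that $\mu,\nu,x_0,\varepsilon$ are known. They hold uniformly in $\varepsilon\in(0,1]$ and on compact subsets of $(1/2,1)$.

The formula has the following informal explanation. A short increment starting at $x$ carries information about $2\log^2x$, so one wants to observe very small positive values. The drift brings the path down to the level $\varepsilon^{1/(1-\vartheta)}$ at almost no cost in observations, which gives the first term of (1.2).

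Below that level, a step with small relative variance $v$ lowers $\log X$ by about $v/2$ on average. It overshoots $\tau_0$ with probability roughly $\exp\{-1/(2(1-\vartheta)^2v)\}$. To survive $n$ steps, the observer can afford $v\approx1/(2(1-\vartheta)^2\log n)$, which gives the second term.

The main new step is Theorem A.4, which shows that no design descends faster to first order. Its proof adapts the exponential bound for reflected random walks familiar from queueing theory [14]. The other classical tools are the Bessel representation of the CEV process [5], the van Trees inequality [8], and martingale estimating functions [3].

Section 2 gives the assumptions and the procedure. Section 3 contains the main theorem. Section 4 examines restrictions on adaptivity, lags and horizon. Appendix A proves the information bound, and Appendix B analyzes the estimator.

## 2 Assumptions and Estimator Construction

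### 2.1 Assumptions

**(A1) Parameter space.** *The elasticity belongs to $\Theta=[\underline\vartheta,\overline\vartheta]$, where $1/2<\underline\vartheta<\overline\vartheta<1$. The constants $\mu<0$, $\nu>0$ and $x_0>0$ are fixed and known.*

**(A2) Sampling scheme.** *The path is observed without error along a design of size $n\to\infty$. The known noise level $\varepsilon\in(0,1]$ may depend on $n$ in any way. Unless stated otherwise, lags and horizon are unrestricted.*

### 2.2 Depth and local variance

Put
$$
m:=|\mu|,\qquad L:=\log(1/\varepsilon),\qquad \kappa:=2(1-\vartheta),\qquad a:=1/\kappa>1,\qquad \ell:=2aL.
$$
Fix a compact interval $K\subset(0,1)$ whose interior contains all values of $\kappa$ allowed by (A1). Let $\Pi_K$ denote projection onto $K$.

We call $Y_i:=-\log X_{t_i}$ the *depth* of the $i$th observation. When $X_{t_{i-1}}>0$, define the lag, the predicted depth and the normalized ratio by
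$$
h_i:=t_i-t_{i-1},\qquad g_i:=Y_{i-1}+mh_i,\qquad R_i:=e^{mh_i}X_{t_i}/X_{t_{i-1}}.
$$
Thus $Y_i=g_i-\log R_i$. For a trial value $k\in K$, set
$$
v_k(y,h):=\varepsilon^2\nu^2\int_0^he^{k(y+mt)}dt,\qquad \lambda_k(y,h):=\frac{2}{k^2v_k(y,h)},\qquad \ell_k:=\frac{2L}{k},\qquad c_k:=\frac{2m}{k\nu^2}.
$$
At the true parameter we abbreviate $v_i:=v_\kappa(Y_{i-1},h_i)$ and $\lambda_i:=\lambda_\kappa(Y_{i-1},h_i)$.

With $g=y+mh$, integration gives
$$
e^{k(g-\ell_k)}=e^{k(y-\ell_k)}+c_k/\lambda_k(y,h). \tag{2.1}
$$
Moreover, $g-\partial_k\log v_k$ is the mean of an exponential variable of rate $k$ conditioned to be at most $mh$. Hence
$$
g-1/k\le\partial_k\log v_k(y,h)\le g. \tag{2.2}
$$

### 2.3 Preliminary elasticity estimation

Let $n$ be large and put $b:=\lceil n^{0.9}\rceil$. If an estimator below is undefined, it is replaced by a fixed point of $K$.

The *initialization* moves the depth away from $0$ and provides a crude estimate $\kappa^\diamond$.

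- If $L\ge\log n$, take one observation with $g_1=L$, and set $\kappa^\diamond:=\Pi_K[L^{-1}\log\{(R_1-1)^2/\varepsilon^2\}]$.
- If $L<\log n$, observe with constant lag $3/(m\lceil\sqrt n\rceil)$ until $|Y_i|\ge1$ or $i=b$, allowing $i=0$. Let $\kappa^\diamond$ be a fixed point of $K$.

A *burst* from depth $y$ consists of $b$ observations with the common lag $h=n^{-6}e^{-|y|}$. It returns the realized-variance estimate
$$
\widetilde\kappa:=\Pi_K\Big[\frac1y\log\frac{\sum_i(R_i-1)^2}{b\,\varepsilon^2\nu^2h}\Big], \tag{2.3}
$$
where the sum runs over the burst.

### 2.4 Sequential design and feasible estimator

A *descent* of length $j$, with guess $k$ and levels $\Lambda_1,\dots,\Lambda_j$, chooses its $i$th lag so that $\lambda_k(Y_{i-1},h_i)=\Lambda_i$. Here steps are numbered from the start of the descent. Explicitly,
$$
h_i=\frac1{mk}\log\Big(1+\frac{2mX_{t_{i-1}}^k}{k\varepsilon^2\nu^2\Lambda_i}\Big).
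$$

After the initialization, the design runs three rounds. Round $s$ consists of a burst, which returns $\widetilde\kappa_s$, and a descent with guess $\widetilde\kappa_s$ and length $j_s$, where
$$
j_1:=\lceil n^{1/3}\rceil,\qquad j_2:=\lceil n^{2/3}\rceil,\qquad j_3:=n-4b-j_1-j_2 .
$$
All steps of the first two descents, and the first $\lceil n/\log n\rceil$ steps of the third, are *cautious*: they have level $\log^2n$. The remaining steps are *fast*: they have level $\log n+\sqrt{\log n}$. The procedure stops if it observes $0$. Unused observations are placed arbitrarily afterwards and ignored.

For $r\ge0$, define
$$
F_k(r):=\frac{2\{r^{1+k}-1-(1+k)(r-1)\}}{k(1+k)}=2\int_1^r(r-x)x^{k-1}dx.
$$
Lemma B.1 shows that $F_\kappa(R_i)$ has conditional mean exactly $v_i$, with absorption included. We therefore use
$$
G(k):=\sum_i w_ig_i\big\{F_k(R_i)-v_k(Y_{i-1},h_i)\big\},\qquad w_i:=\tfrac12\widetilde\kappa_3^{\,2}\Lambda_i. \tag{2.4}
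$$
The sum covers the steps performed in the third descent, including one that finds $0$, if there is one.

Put $\delta:=n^{-0.4}/(L+j_2)$. Let $\kappa^*$ be the smallest minimizer of $|G|$ on $K\cap[\widetilde\kappa_3-2\delta,\widetilde\kappa_3+2\delta]$. If the third descent is not reached, put $\kappa^*:=\kappa^\diamond$. Let $\widehat\kappa$ be the projection of $\kappa^*$ onto the interval with center $\kappa^\diamond$ and radius $n/(1+L)$. This last projection serves only to control moments when $\varepsilon$ is extremely small. The estimator is
$$
\widehat\vartheta_{n,\varepsilon}:=1-\widehat\kappa/2. \tag{2.5}
$$

## 3 Main Asymptotic Result

**Theorem 3.1 (Exact minimax risk).** *Assume (A1) and (A2). The infima below run over all designs of size $n$ and all estimators $\check\vartheta$.*

*(i) Let $\vartheta_0$ be interior to $\Theta$, let $c>0$, and put $\mathcal I_n:=\mathcal I_{n,\varepsilon}(\vartheta_0)$. Then*
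$$
\liminf_{n\to\infty}\ \inf\ \sup_{|\vartheta-\vartheta_0|\le c\,\mathcal I_n^{-1/2}}\mathcal I_n\,\mathbb E_\vartheta(\check\vartheta-\vartheta)^2\ \ge\ \frac1{1+\pi^2/c^2}.
$$

*(ii) For the procedure of Section 2, along every sequence $(\varepsilon_n,\vartheta_n)\in(0,1]\times\Theta$,*
$$
\mathcal I_{n,\varepsilon_n}(\vartheta_n)^{1/2}\big(\widehat\vartheta_{n,\varepsilon_n}-\vartheta_n\big)\xrightarrow{d}\mathcal N(0,1),
$$
*and all moments converge.*

*(iii) Uniformly in $\varepsilon\in(0,1]$,*
$$
\inf\ \sup_{\vartheta\in\Theta}\ \mathcal I_{n,\varepsilon}(\vartheta)\,\mathbb E_\vartheta(\check\vartheta-\vartheta)^2\longrightarrow1 .
$$

Suppose that $\log(1/\varepsilon)=o(n/\log n)$. This covers fixed $\varepsilon$ and all noise levels allowed in [16]. Part (ii) then reads
$$
\frac{n^{3/2}}{\log n}\big(\widehat\vartheta_{n,\varepsilon}-\vartheta\big)\xrightarrow{d}\mathcal N\big(0,\,24(1-\vartheta)^4\big), \tag{3.1}
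$$
and the optimal variance does not involve $\mu$, $\nu$, $x_0$ or $\varepsilon$. If instead $\log(1/\varepsilon)\gg n/\log n$, the optimal rate is $\sqrt n\log(1/\varepsilon)$ and the variance is $(1-\vartheta)^2/2$.

### 3.1 Proof of the main theorem

**Remark 3.2 (Structure of the proof).** Lemma A.3 bounds the information in one step by its depth. Theorem A.4 bounds the depth under every design, and Theorem A.5 combines the two. Appendix B shows that the proposed design reaches the depth bound to first order and that (2.4) extracts the available information.

*Proof of Theorem 3.1.* We use the van Trees inequality [8] in the following form. Suppose that the density of the data is absolutely continuous in $\vartheta$, with centered score and Fisher information $\mathcal J(\vartheta)$. Let $\varpi$ be an absolutely continuous probability density on a compact interval, vanishing at its endpoints. Then every estimator satisfies
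$$
\int\mathbb E_\vartheta(\check\vartheta-\vartheta)^2\varpi(\vartheta)\,d\vartheta\ \ge\ \Big(\int\mathcal J\varpi+\int\frac{(\varpi')^2}{\varpi}\Big)^{-1}. \tag{3.2}
$$
Theorem A.5 verifies these conditions for every design. It also gives $\mathcal J(\vartheta)\le(1+o(1))\mathcal I_{n,\varepsilon}(\vartheta)$, uniformly over designs.

On the shrinking interval in (i), $\mathcal I_{n,\varepsilon}(\vartheta)/\mathcal I_n\to1$ uniformly. The squared-cosine density on this interval has $\int(\varpi')^2/\varpi=\pi^2\mathcal I_n/c^2$. This proves (i).

Part (ii) is Theorem B.6. For (iii), let $c\to\infty$ in (i), and use the convergence of second moments in (ii). The limit is uniform because both parts hold along arbitrary sequences. ∎

## 4 Restricted Sampling Schemes

The optimal design is adaptive, uses very short lags, and continues almost until absorption. The next result quantifies the loss when any one of these features is forbidden. Define the critical horizon
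$$
T_\varepsilon:=\frac{\log(1/\varepsilon)}{|\mu|(1-\overline\vartheta)}.
$$

**Theorem 4.1 (Lower bounds under restrictions).** *Assume (A1) and fix $T_0>0$. There is $c>0$ such that, for all $n\geq1$, all $\varepsilon\in(0,1]$ and every estimator, $\sup_{\Theta}\mathbb E_\vartheta(\check\vartheta-\vartheta)^2$ is at least*

*(a) $c\,n^{-1}(1+L)^{-2}$, if the observation times depend only on $U$;*

*(b) $c\,n^{-1}\{1+L+\log(1/h_*)\}^{-2}$, if every lag is at least $h_*\in(0,1]$;*

*(c) $c\,n^{-1}(1+T)^{-2}$, if $t_n\le T$ for a constant $T\le T_\varepsilon+T_0$.*

*Proof.* Under every design $\mathbb EX_{t_i}\le x_0$. The negative part of the depth therefore satisfies $\mathbb E(Y_i^-)^2\le C$.

(a) Condition on $U$ and regard $[0,t_i]$ as a single step, with ratio $R$ and parameter $\lambda$. By (2.1),
$$
Y_i\le(Y_0\vee\ell)+a\log(1+c_\kappa/\lambda)-\log R.
$$
Lemma A.2 with $s=1/4$ gives $\mathbb E[e^{\kappa(Y_i-\ell)/4};X_{t_i}>0]\le C$. Hence $\mathbb E[Y_i^2;X_{t_i}>0]\le C(1+L)^2$. By (A.7) and (A.10), $\mathcal J\le Cn(1+L)^2$. Apply (3.2) with a fixed prior on $\Theta$.

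(b) If $h_i\ge h_*$, then (2.1) gives $e^{\kappa(g_i-\ell)}(1-e^{-\kappa mh_*})\le c_\kappa/\lambda_i$. Thus
$$
-Y_{i-1}^-\le g_i\le\ell+a\log\{C/(h_*\lambda_i)\}.
$$
By (A.6) and (A.10), $\mathcal J\le Cn\{1+L+\log(1/h_*)\}^2$. Apply (3.2) again.

(c) Let $\mathcal E$ be the event that all observations exceed $x_0e^{-mT}/2$. Stop the experiment at the first observation that does not. Every step of the stopped experiment has $|g_i|\le C(1+T)+Y_{i-1}^-$, so its information is at most $Cn(1+T)^2$. By the Cauchy–Schwarz inequality, its laws at $\vartheta_1$ and $\vartheta_2$ are within $C\sqrt n(1+T)|\vartheta_1-\vartheta_2|$ in total variation.

Take $\vartheta_1=\overline\vartheta$. At this parameter, $v_\kappa(Y_0,T)$ is bounded by a constant $C'$ that depends on $T_0$ but not on $\varepsilon$. The representation (A.1) gives
$$
\mathbb P_{\vartheta_1}(\mathcal E)\ge p_0:=\mathbb P\big(\inf_{u\le C'}S_u>1/2\big)>0.
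$$
Take $\vartheta_2=\vartheta_1-c'/(\sqrt n(1+T))\in\Theta$, with $c'$ so small that the total variation is at most $p_0/2$. On $\mathcal E$ the stopped and full data agree. The two risks therefore sum to at least $\frac12(\vartheta_1-\vartheta_2)^2\cdot p_0/2$. ∎

By (c), no design improves on $\sqrt n$ in the minimax sense on the fixed horizon of [16]. By (b), attaining the minimax rate $n^{3/2}/\log n$ when $L=o(n/\log n)$ requires lags as short as $\exp(-cn/\log n)$. Theorem 3.1 thus describes the limit of the exact diffusion model. It is not a recommendation for data with limited time resolution.

A deterministic horizon slightly beyond $T_\varepsilon$ is enough. Define the *procedure truncated at $T$* by abandoning the procedure of Section 2, and setting $\widehat\kappa=\kappa^\diamond$, as soon as it calls for a time $t\ge T$. Unused observations are placed before $T$.

**Theorem 4.2 (Finite horizons).** *Assume (A1) and (A2).*

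*(a) Theorem 3.1 remains true under the constraint $t_n\le T:=T_\varepsilon+\log^2n$, with the truncated procedure in part (ii).*

*(b) Fix $\varepsilon$, $\vartheta$ and $T>0$. The truncated procedure satisfies (3.1) conditionally on the event $\{\tau_0<T\}$, which has positive probability.*

*Proof.* We use the terminology of Appendix B. Lemma A.1 shows that, from depth $y$, the path survives a further time $h$ with probability at most $\lambda_\kappa(y,h)^a$.

(a) The lower bound holds for any subclass of designs. By Lemmas B.4 and B.5, outside a negligible event, a zero can be observed only at a fast step, and every fast step starts at depth at least $\ell$. Such a step has $\nu^2h_i\le v_i=o(1)$. Hence all times used are at most $\tau_0+1$.

By (2.1), $\mathbb P(\tau_0>T-2)\le Ce^{\ell-mT}\le Ce^{-m\log^2n}$. Truncation therefore changes the estimator only on a negligible event. The bound (B.7) holds for the truncated estimator too, so the limits of its moments are unchanged.

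(b) Let $t_*$ be the starting time of the third descent, with $t_*=\infty$ if it is not reached. With probability tending to one, $t_*<\tau_0$ and the depth at $t_*$ exceeds $n^{0.6}$. Hence $\tau_0-t_*\to0$ in probability.

By Lemma A.1, $\tau_0$ has a continuous law and $\mathbb P(\tau_0<T)>0$. The events $\{\tau_0<T\}$ and $\{t_*<T\}$ therefore differ with vanishing probability. The second is known at the start of the third descent. Conditioning on it preserves the martingale property and the convergences in probability used in Theorem B.6, so the Gaussian limit persists.

Finally, no zero is observed with probability tending to one. In that case truncation has no effect on $\{\tau_0<T\}$. ∎

## Appendix A  The Transition Law and the Information Bound

In both appendices, $c,C>0$ depend only on $\mu,\nu,x_0,\Theta,K$ and on displayed subscripts. The symbols $O$ and $o$ denote deterministic bounds that are uniform in $\varepsilon$, in $\vartheta$ and in the design. Note that $a$ ranges over a compact subset of $(1,\infty)$. We write $\Gamma_a$ for a gamma variable with shape $a$ and unit scale.

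### A.1 Bessel representation and negative moments

Let $S$ solve $dS_u=S_u^\vartheta\,d\widetilde W_u$ with $S_0=1$, absorbed at $0$. Its coefficient has at most linear growth, so $S$ is a martingale with finite moments of all orders. A deterministic time change gives the identity in law
$$
(X_t)_{t\ge0}=\big(x_0e^{-mt}S_{v_\kappa(Y_0,t)}\big)_{t\ge0}. \tag{A.1}
$$
Each $t_i$ is a stopping time. By the strong Markov property, on $\{X_{t_{i-1}}>0\}$ the conditional law of $R_i$ given $\mathcal G_{i-1}$ is that of $S_v$ with $v=v_i$. For a generic step, write $R:=S_v$ and $\lambda:=2a^2/v$.

**Lemma A.1 (One-step law).** *We have $\mathbb P(R=0)=q(\lambda):=\mathbb P(\Gamma_a>\lambda)$. In particular,*
$$
e^{-\lambda}\le q(\lambda)\le C(1+\lambda)^ae^{-\lambda},\qquad 1-q(\lambda)\le\lambda^a.
$$
*On $(0,\infty)$, the variable $\rho:=R^{\kappa/2}$ has density*
$$
f(\rho)=2\lambda\rho^{1-a}e^{-\lambda(1+\rho^2)}I_a(2\lambda\rho)=\sqrt{\lambda/\pi}\;e^{-\lambda(\rho-1)^2}\rho^{1/2-a}H_a(2\lambda\rho), \tag{A.2}
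$$
*where $I_a$ is the modified Bessel function and*
$$
H_a(z):=\frac1{\Gamma(a+\frac12)}\int_0^{2z}\Big\{x\Big(1-\frac x{2z}\Big)\Big\}^{a-1/2}e^{-x}dx.
$$

*Proof.* By Itô's formula, $2aS^{\kappa/2}$ is a Bessel process of index $-a$, started at $2a$ and absorbed at $0$. For such a process started at $x$, the hitting time of $0$ has the law of $x^2/(2\Gamma_a)$. Its density at time $v$, before absorption, is
$$
(y/v)(y/x)^{-a}e^{-(x^2+y^2)/(2v)}I_a(xy/v);
$$
see [4, Appendix 1] and [10]. This gives $q$ and the first form of $f$. The second form follows from Poisson's integral $I_a(z)=e^z(2\pi z)^{-1/2}H_a(z)$. The bounds on $q$ are elementary gamma estimates for $a>1$. ∎

**Lemma A.2 (Negative moments with absorption).** *For $0<s\le1/4$,*
$$
\mathbb E[R^{-\kappa s};R>0]\le\lambda^{a+s}\,\frac{\Gamma(1-s)}{\Gamma(a+1)}. \tag{A.3}
$$
*If $\lambda\ge1$, then also*
$$
\mathbb E[R^{-\kappa s};R>0]\le1-e^{-\lambda}+s\Big(\frac{a+s}\lambda+\frac C{\lambda^2}\Big). \tag{A.4}
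$$

*Proof.* Expand $I_a$ in its power series, integrate term by term, and use the beta integral. This gives
$$
\mathbb E[R^{-\kappa s};R>0]=e^{-\lambda}\sum_{l\ge0}\frac{\lambda^{l+a+s}\,\Gamma(l+1-s)}{l!\,\Gamma(l+a+1)}=\frac{\lambda^{a+s}}{\Gamma(a+s)}\int_0^1e^{-\lambda t}t^{a+s-1}(1-t)^{-s}dt.
$$
Bounding $e^{-\lambda t}$ by $1$ proves (A.3).

The last expression equals $\mathbb E[(1-\zeta)^{-s};\zeta<1]$ with $\zeta:=\Gamma_{a+s}/\lambda$. For $0\le t<1$,
$$
(1-t)^{-s}\le1+st+Cst^2(1-t)^{-1/2}.
$$
We have $\mathbb P(\zeta<1)\le1-e^{-\lambda}$ and $\mathbb E\zeta=(a+s)/\lambda$. Also $\mathbb E[\zeta^2(1-\zeta)^{-1/2};\zeta<1]\le C/\lambda^2$, because $\mathbb E\zeta^2\le C/\lambda^2$ and the density of $\zeta$ on $[1/2,1]$ is at most $C\lambda^{a+s}e^{-\lambda/2}$. This proves (A.4). ∎

### A.2 Information in one step

Let $\iota(y,h)$ be the Fisher information about $\kappa$ in a step of lag $h$ from depth $y$. Put $g=y+mh$ and $\lambda=\lambda_\kappa(y,h)$.

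**Lemma A.3 (One-step information).** *The density of $R$ with respect to $\delta_0+\mathrm{Leb}$ is positive and $C^1$ in $\kappa$, and its score is centered. There is a nonnegative function $\phi=\phi_a$ such that, for every $\eta>0$,*
$$
\phi(\lambda)\le\tfrac12+\eta+C_\eta q(\lambda), \tag{A.5}
$$
$$
\sqrt{\iota(y,h)}\le|g|\sqrt{\phi(\lambda)}+C,\qquad\phi(\lambda)\le C(1\wedge\lambda). \tag{A.6}
$$
*Consequently,*
$$
\sqrt{\iota(y,h)}\le(|y|\vee\ell)\sqrt{\phi(\lambda)}+C. \tag{A.7}
$$

*Proof.* **Step 1 (Bessel estimates):** The function $H_a$ increases to $1$, uniformly in $a$, and $H_a(z)\le Cz^{a+1/2}$. Put $\psi(z):=z\,\partial_z\log H_a(z)$. We claim that
$$
|\psi(z)|\le\frac C{1+z},\qquad|\partial_a\log H_a(z)|\le C\{1+\log^+(1/z)\}.
$$
For $z\le1$, substitute $x=2zt$. Then $H_a(z)$ is $z^{a+1/2}$ times a smooth positive function of $(a,z)$ on a compact set, which gives both bounds.

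For $z\ge1$, we have $H_a(z)\ge c$. Differentiating under the integral gives $|\partial_aH_a|\le C$ and
$$
0\le z\,\partial_zH_a(z)\le\frac Cz\int_0^{2z}x^{a+1/2}\Big(1-\frac x{2z}\Big)^{a-3/2}e^{-x}dx\le\frac Cz .
$$
For the last inequality, split the integral at $x=z$ and use $a-3/2>-1/2$.

**Step 2 (The score):** Treat $\lambda$ and $\kappa$ as separate parameters. By (A.2), the log-density of $R$ at $r>0$ is, with $\rho=r^{\kappa/2}$,
$$
\log\tfrac\kappa2+\tfrac12\log\tfrac\lambda\pi-\lambda(\rho-1)^2+\tfrac32\log\rho+\log H_a(2\lambda\rho)-\tfrac32\log r.
$$
Its partial derivatives with respect to $\log\lambda$ and $\kappa$ are
$$
\begin{aligned}
A&=\tfrac12-\lambda(\rho-1)^2+\psi(2\lambda\rho),\\
B&=a+a\log\rho\,\big\{\tfrac32-2\lambda\rho(\rho-1)+\psi(2\lambda\rho)\big\}-a^2(\partial_a\log H_a)(2\lambda\rho).
\end{aligned}
$$
At $r=0$ they are $A=\lambda\partial_\lambda\log q$ and $B=-a^2\partial_a\log q$.

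The score of the step is $A\,\partial_\kappa\log\lambda_\kappa(y,h)+B$. For fixed $(y,h)$, the $\kappa$-derivative of the density is $O(r^{\kappa-1}|\log r|)$ at $0$ and has a stretched-exponential tail. It is therefore dominated uniformly on $K$, and the score is centered.

By (2.2), $|\partial_\kappa\log\lambda_\kappa|\le|g|+C$. Set $\phi:=\mathbb EA^2$. For (A.6) it remains to show that $\mathbb EB^2\le C$ and $\phi\le C(1\wedge\lambda)$.

**Step 3 (Second moments):** The atom contributes $qA^2\le C\lambda^{2a}e^{-\lambda}$. Since $\partial_aq=\mathbb E[\log\Gamma_a-\mathbb E\log\Gamma_a;\,\Gamma_a>\lambda]$, it also satisfies $qB^2\le a^4\operatorname{Var}(\log\Gamma_a)$. On $(0,\infty)$ we always have
$$
f(\rho)\le C\lambda^{a+1}\rho\,e^{-\lambda(\rho-1)^2}.
$$

Suppose that $\lambda\le1$. Then $\zeta:=\sqrt\lambda\rho$ has density at most $C\lambda^a\zeta e^{-\zeta^2/2}$ on $(0,\infty)$, and
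$$
|A|\le C(1+\zeta^2),\qquad|B|\le C(1+\zeta^2)(1+|\log\zeta|+|\log\lambda|).
$$
Hence $\phi\le C\lambda^a\le C\lambda$ and $\mathbb EB^2\le C$.

Suppose that $\lambda\ge1$. The range $0<\rho<1/2$ contributes $O(\lambda^Ce^{-\lambda/4})$ to both second moments. On $\rho\ge1/2$, put $\zeta:=\sqrt{2\lambda}(\rho-1)$. There
$$
A=\tfrac12(1-\zeta^2)+O(1/\lambda),\qquad|B|\le C(1+|\zeta|^3).
$$
By (A.2), the density of $\zeta$ on this range is bounded by a constant times the standard normal density. It converges to the normal density as $\lambda\to\infty$. Thus both second moments are bounded, and $\phi(\lambda)\to1/2$ uniformly in $a$.

This proves (A.6). It also proves (A.5), because $q$ is bounded below when $\lambda$ is bounded. Finally, (2.1) gives $|g|\le(|y|\vee\ell)+a\log(1+c_\kappa/\lambda)$, and $\sqrt{\phi(\lambda)}\log(1+c_\kappa/\lambda)\le C$. This proves (A.7). ∎

### A.3 The maximal speed of descent and the total information

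**Theorem A.4 (Speed limit).** *Fix $\eta\in(0,1/2)$ and set*
$$
\beta_\eta:=\frac{a(a+2\eta)}{(1-\eta)^2\log n}.
$$
*For all sufficiently large $n$, every design, all $i\le n$ and all $x\ge0$,*
$$
\mathbb P\big(X_{t_i}>0,\ |Y_i|>\ell+\beta_\eta i+x\big)\le C_\eta\,n\exp(-\kappa n^{\eta-1}x). \tag{A.8}
$$

*Proof.* Put $s:=n^{\eta-1}$, $p:=\kappa s$ and $\lambda_*:=(1-\eta)^2\log n$.

**Step 1 (A bound for every lag):** We show that
$$
\Psi(\lambda):=(1+\eta/\lambda)^s\,\mathbb E[R^{-p};R>0]\le e^{p\beta_\eta}\qquad\text{for all }\lambda>0. \tag{A.9}
$$
If $\lambda\le1$, then (A.3) gives $\Psi\le2^s\Gamma(1-s)/\Gamma(a+1)$. This is at most $1$ for large $n$, because $\Gamma(a+1)\ge1+c$.

If $1\le\lambda\le\lambda_*$, then (A.4) gives
$$
\Psi\le\exp(Cs-e^{-\lambda_*})=\exp(Cs-s^{1-\eta})\le1.
$$
In these two ranges, the mass lost to absorption outweighs any gain in depth.

If $\lambda>\lambda_*$, then (A.4) gives
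$$
\log\Psi\le\frac{s(\eta+a+s+C/\lambda)}{\lambda}\le\frac{s(a+2\eta)}{\lambda_*}=p\beta_\eta .
$$

**Step 2 (Iteration):** Choose $D=D_\eta\ge Y_0\vee0$ such that $c_\kappa e^{-\kappa D}\le\eta$ for all $\kappa\in K$. By (2.1),
$$
g_i\le\{Y_{i-1}\vee(\ell+D)\}+a\log(1+\eta/\lambda_i).
$$
Let $Z_i:=(Y_i-\ell-D)^+$, so that $Z_0=0$. On $\{X_{t_i}>0\}$,
$$
e^{pZ_i}\le1+e^{pZ_{i-1}}(1+\eta/\lambda_i)^sR_i^{-p}.
$$
The variable $\lambda_i$ is $\mathcal G_{i-1}$-measurable. By (A.9), the numbers $u_i:=\mathbb E[e^{pZ_i};X_{t_i}>0]$ satisfy $u_i\le1+e^{p\beta_\eta}u_{i-1}$. Hence $u_i\le(i+1)e^{p\beta_\eta i}$, and Markov's inequality bounds the upper tail of $Y_i$.

For the lower tail, $\mathbb EX_{t_i}\le x_0$ gives $\mathbb P(Y_i<-x)\le x_0e^{-x}$. ∎

**Theorem A.5 (Information in an arbitrary design).** *Under any design, the likelihood is $C^1$ in $\vartheta$ and has a centered score. Its Fisher information satisfies $\mathcal J(\vartheta)\le(1+o(1))\mathcal I_{n,\varepsilon}(\vartheta)$, uniformly in $\vartheta\in\Theta$, in $\varepsilon\in(0,1]$ and in the design.*

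*Proof.* Given $U$, the likelihood is the product of the one-step densities. Its support does not depend on $\vartheta$, and steps after an observed zero have score $0$. The one-step scores are martingale differences by Lemma A.3. Since $d\kappa/d\vartheta=-2$,
$$
\mathcal J(\vartheta)=4\sum_{i=1}^n\mathbb E\big[\iota(Y_{i-1},h_i);\,X_{t_{i-1}}>0\big]. \tag{A.10}
$$

Fix $\eta\in(0,1/2)$. Put $d_i:=\ell+\beta_\eta i$ and $\Delta_i:=(|Y_i|-d_i)^+$ on $\{X_{t_i}>0\}$, with $\Delta_i:=0$ otherwise. By (A.8), $\mathbb E\Delta_i^2\le C_\eta n^{2-2\eta}\log^2n$. Absorption can happen only once, so
$$
\sum_{i=1}^n\mathbb E[q(\lambda_i);X_{t_{i-1}}>0]=\mathbb P(X_{t_n}=0)\le1.
$$
Insert $|Y_{i-1}|\vee\ell\le d_i+\Delta_{i-1}$ into (A.7). Minkowski's inequality and (A.5) then give
$$
\tfrac12\sqrt{\mathcal J(\vartheta)}\le\Big\{\big(\tfrac12+\eta\big)\sum_{i=1}^nd_i^2+C_\eta d_n^2\Big\}^{1/2}+C_\eta n^{3/2-\eta}\log n.
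$$
The terms carrying $C_\eta$ are of smaller order, because $\sum d_i^2\ge nd_n^2/3\ge cn^3/\log^2n$. Moreover, $2\sum d_i^2\le(1+C\eta+o(1))\mathcal I_{n,\varepsilon}(\vartheta)$. Let $n\to\infty$ and then $\eta\to0$. ∎

## Appendix B  Supporting Results for the Sequential Estimator

An event is *negligible* if its probability is $O(n^{-r})$ for every $r$, uniformly in $\varepsilon$ and $\vartheta$. Its complement holds *with overwhelming probability* (w.o.p.). Throughout, $n$ is sufficiently large.

We repeatedly use one consequence of Burkholder's inequality [12]. A sum of $j$ martingale differences whose $L^r$ norms are bounded, with $r\ge2$, has $L^r$ norm $O(\sqrt j)$.

### B.1 Short steps

**Lemma B.1 (Moment estimates).** *Let $R=S_v$ with $v\le1$, and let $r\ge2$. Put $\xi:=F_\kappa(R)/v-1$. Put $V:=-\log R$ if $R>0$, and $V:=0$ otherwise. Then:*

*(a) $\|R-1\|_r\le C_r\sqrt v$ and $\mathbb E(R-1)^2=v+O(v^{3/2})$;*

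*(b) $\mathbb E\xi=0$, $\mathbb E\xi^2=2+O(\sqrt v)$ and $\|\xi\|_r\le C_r$;*

*(c) $\mathbb Ee^{\kappa|V|/4}\le C$ and $\mathbb EV=v/2+O(v^{3/2})$;*

*(d) $\|\log\{(R-1)^2/v\}\|_r\le C_r$.*

*Proof.* (a) The BDG inequality gives the first bound. Since $|x^\vartheta-1|\le|x-1|$ for $x\geq0$, a second application gives $\|R-1-\widetilde W_v\|_r\le C_rv$. The expansion follows.

(b) We have $\frac12x^{2\vartheta}F_\kappa''(x)=x$ for $x>0$. Apply Itô's formula up to the first time that $S$ reaches $1/l$, and let $l\to\infty$. Dominated convergence gives
$$
\mathbb EF_\kappa(S_v)=\mathbb E\int_0^vS_u\,du=v.
$$
The integral form of $F_k$ shows that, for $x\ge0$ and $k\in K$,
$$
|F_k(x)-(x-1)^2|+|\partial_kF_k(x)|\le C|x-1|^3. \tag{B.1}
$$
Hence $\|\xi-(\widetilde W_v^2/v-1)\|_r\le C_r\sqrt v$, which proves (b).

(c) The exponential moment follows from (A.4) with $s=1/4$ and from $\mathbb ER=1$. Moreover,
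$$
\big|V+(R-1)-\tfrac12(R-1)^2\big|\le C|R-1|^3(1+|V|).
$$
Take expectations and use (a).

(d) The positive part is controlled by (a). By (A.2), the density of $R$ on $[1/2,3/2]$ is at most $C/\sqrt v$. Thus $\mathbb P(|R-1|\le x\sqrt v)\le Cx$ for $x\le1/2$, which controls the negative part. ∎

We write $\xi_i$ and $V_i$ for the corresponding variables at step $i$.

### B.2 Initialization, bursts and descents

**Lemma B.2 (Initialization).** *We have $\|\kappa^\diamond-\kappa\|_r\le C_r\log n/(1+L)$. W.o.p., the initialization ends at a finite depth $y$ with*
$$
(1+L)/\log^3n\le|y|\le C(1+L).
$$

*Proof.* Suppose that $L\ge\log n$. Then $\log(v_1/\varepsilon^2)=\kappa L+O(1)$ and $v_1\le C\varepsilon\le C/n$. Lemma B.1(d) gives the moment bound. By Lemma B.1(a), w.o.p. $|R_1-1|\le1/2$, and then $|Y_1-L|\le1$.

Suppose that $L<\log n$. The moment bound is trivial, and so is the depth bound if $|Y_0|\ge1$. Otherwise every step starts at a depth in $(-1,1)$ and has $v_i\le Cn^{-1/2}$. Hence w.o.p. all steps have $|R_i-1|\le1/2$, and the final depth satisfies $|y|\le2$.

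A block of $\lceil\sqrt n\rceil$ steps lasts for time $3/m$. Starting from $X\le e$, it ends above $1/e$ with probability at most $e^2e^{-3}=e^{-1}$, by Markov's inequality. The probability that the depth stays in $(-1,1)$ for $b$ steps is therefore at most $\exp(-cn^{0.4})$. ∎

In the next two lemmas, steps are numbered from the start of the burst or descent. Probabilities are conditional on the data collected before it.

**Lemma B.3 (Burst).** *Uniformly in the starting depth $y\ne0$, w.o.p. all depths in a burst lie within $1/n$ of $y$, and $|\widetilde\kappa-\kappa|\le Cn^{-0.44}/|y|$.*

*Proof.* Let $\chi_i$ be the indicator that $|Y_l-y|\le1/n$ for all $l<i$. Put $\bar v:=\varepsilon^2\nu^2he^{\kappa y}\le\nu^2n^{-6}$. If $\chi_i=1$, then $v_i=\bar v(1+O(1/n))$.

By Lemma B.1(a), w.o.p. $\chi_i|R_i-1|\le n^{-2}$ for all $i\le b$. Since $b(mh+2n^{-2})\le1/n$, induction proves the first claim.

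The variables $\chi_i\{(R_i-1)^2/\bar v-1\}$ have bounded conditional moments and conditional means $O(1/n)$. Their average is $O(n^{-0.45})$ in every $L^r$. Hence w.o.p. the argument of the logarithm in (2.3) equals $e^{\kappa y}(1+O(n^{-0.44}))$. ∎

**Lemma B.4 (Descent).** *Fix $C_0$. Consider a descent of length $j\in[n^{1/3},n]$, with levels in $[\log n,\log^2n]$, whose starting depth $y$ and guess $k\in K$ satisfy*
$$
|y|\le C_0(L+j)\log^2n,\qquad|k-\kappa|\le\frac{2n^{-1/15}}{L+j}. \tag{B.2}
$$
*Let $\varsigma$ be the first step with $R_i=0$ or $|V_i|>\log^2n$, and let $\varsigma=\infty$ if there is none. With constants depending on $C_0$:*

*(a) for $i\le\varsigma\wedge j$, we have $|g_i|\le C(L+j)\log^2n$ and $\lambda_i=\Lambda_i(1+O(n^{-1/20}))$;*

*(b) $\mathbb P(\varsigma=i,R_i=0)\le C\Lambda_i^ae^{-\Lambda_i}$, and the event $\{\varsigma\le j,R_\varsigma>0\}$ is negligible;*

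*(c) w.o.p., for all $i\le\varsigma\wedge j$,*
$$
g_i\ge\ell+(1-o(1))\,a^2\sum_{l<i}\Lambda_l^{-1}-2j^{0.6}.
$$

*Proof.* (a) By (2.1), $|g_i|\le(|Y_{i-1}|\vee\ell_k)+C$. For $i<\varsigma$ we also have $|Y_i|\le|g_i|+\log^2n$. Iterating gives the bound on $g_i$. Then (2.2) yields
$$
|\log(\lambda_i/\Lambda_i)|\le|k-\kappa|(|g_i|+C)\le Cn^{-1/15}\log^2n.
$$

(b) By (a), $\lambda_i=\Lambda_i+o(1)$ for $i\le\varsigma\wedge j$. Apply Lemma A.1 and the exponential bound in Lemma B.1(c).

(c) We have $|\ell_k-\ell|\le CL|k-\kappa|\le C$, so (2.1) gives $g_1\ge\ell-C\log\log n$. For $l<\varsigma\wedge j$, we have $g_{l+1}\ge Y_l=g_l+V_l$.

On $\{l\le\varsigma\}$, part (a) and Lemma B.1(c) show that $V_l$ has conditional mean $(1+o(1))a^2/\Lambda_l$ and bounded conditional moments. The centered partial sums, stopped at $\varsigma$, are $O(\sqrt j)$ in every $L^r$. Since $j\ge n^{1/3}$, w.o.p. they are all at most $j^{0.6}$ in absolute value. ∎

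**Lemma B.5 (Reaching the third descent).** *W.o.p., the third descent is reached, its starting depth exceeds $n^{0.6}$, it satisfies (B.2) with a fixed $C_0$, and $|\widetilde\kappa_3-\kappa|\le\delta$.*

*Proof.* Put $j_0:=1$. We show by induction that, w.o.p., round $s$ starts at a depth $y$ with
$$
(L+j_{s-1})/\log^3n\le|y|\le C(L+j_{s-1})\log^2n. \tag{B.3}
$$
For $s=1$ this is Lemma B.2.

Given (B.3), Lemma B.3 gives $|\widetilde\kappa_s-\kappa|\le n^{-0.4}/(L+j_{s-1})$ w.o.p. Since $L+j_s\le2n^{1/3}(L+j_{s-1})$, the following descent satisfies (B.2).

If $s\le2$, all steps of this descent are cautious. Lemma B.4 shows that w.o.p. $\varsigma=\infty$, and that the final depth lies between $\ell+cj_s/\log^2n$ and $C(L+j_s)\log^2n$. This gives (B.3) for the next round. The case $s=2$, followed by the third burst, gives the lower bound $n^{0.6}$. ∎

### B.3 Asymptotic normality and convergence of moments

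**Theorem B.6 (Efficiency).** *Along every sequence in $(0,1]\times\Theta$, the variable $\mathcal I_{n,\varepsilon}(\vartheta)^{1/2}(\widehat\vartheta_{n,\varepsilon}-\vartheta)$ converges in law to $\mathcal N(0,1)$, and all its moments converge.*

*Proof.* Write $\mathcal I:=\mathcal I_{n,\varepsilon}(\vartheta)$ and $N:=L+n/\log n$, so that $\mathcal I\asymp nN^2$. Let $\mathcal A$ be the event in Lemma B.5. It is determined at the start of the third descent. Number the steps of this descent by $i=1,\dots,j_3$, and define $\varsigma$ as in Lemma B.4.

Put $\mathcal S:=\mathcal A\cap\{\varsigma=\infty\}$. By Lemma B.4(b), w.o.p. all cautious steps are completed. The same lemma gives
$$
\mathbb P(\mathcal S^c)\le C(\log n)^ae^{-\sqrt{\log n}}. \tag{B.4}
$$

**Step 1 (Depth profile):** Only $O(n^{0.9})$ observations precede the third descent. On $\mathcal A$, (2.1) gives $g_i\le(Y_{i-1}\vee\ell)+C$ for $i\le\varsigma\wedge j_3$. Apply Theorem A.4 to the whole design with $x=n^{1-\eta/2}$. For each fixed $\eta$, w.o.p. these steps satisfy
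$$
g_i\le\ell+\beta_\eta i+o(n/\log n).
$$
Together with Lemma B.4(c), this shows that w.o.p. they all have $|g_i|\le C_1N$, for a constant $C_1$.

Define the predictable indicators $\chi_i:=\mathbf 1_{\mathcal A}\mathbf 1\{i\le\varsigma,\ |g_i|\le C_1N\}$, and set
$$
Q:=\sum_{i\le j_3}\chi_ig_i^2,\qquad M:=\sum_{i\le j_3}\chi_ig_iw_iv_i\xi_i.
$$
W.o.p., $\chi_i=1$ exactly for the steps performed, and then $G(\kappa)=M$.

During the second half of the cautious steps, Lemma B.4(c) gives $g_i\ge cN/\log^2n$. On $\mathcal S$, it gives $g_i\ge\ell+a^2i/\log n-o(n/\log n)$ for all $i\le j_3$. Hence w.o.p.
$$
Q\ge cnN^2/\log^5n,\qquad\text{and}\qquad Q\ge cnN^2\ \text{ on }\mathcal S. \tag{B.5}
$$
Since $\eta$ is arbitrary and $\mathbb P(\mathcal S)\to1$, the upper and lower depth bounds give
$$
\max_{i\le j_3}\big|g_i-\ell-a^2i/\log n\big|=o_{\mathbb P}(N).
$$
Comparing the sum $Q$ with the integral (1.2), we obtain $2Q/\mathcal I\to1$ in probability.

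**Step 2 (The martingale term):** By Lemma B.1(b), the summands of $M$ are martingale differences. If $\chi_i=1$, then $v_i=o(1)$ and $w_iv_i=1+o(1)$. Hence $\|M\|_r\le C_r\sqrt nN$, and the conditional variances sum to $(2+o(1))Q$. The conditional fourth moments sum to $O(nN^4)=o(\mathcal I^2)$.

A martingale array whose conditional variances sum to $1+o_{\mathbb P}(1)$, and which satisfies the conditional Lindeberg condition, has a standard normal limit [12, Corollary 3.1 and the remarks following it]. Therefore $M/\sqrt{\mathcal I}\xrightarrow{d}\mathcal N(0,1)$.

**Step 3 (Solving the estimating equation):** Note that $w_i=1/v_{\widetilde\kappa_3}(Y_{i-1},h_i)$ and $\delta N\le n^{-1/15}$. By (2.2), if $\chi_i=1$ and $|k-\widetilde\kappa_3|\le2\delta$, then
$$
w_i\,\partial_kv_k(Y_{i-1},h_i)=(1+o(1))(g_i+O(1)).
$$
By (B.1) and Lemma B.1(a), w.o.p. $\chi_iw_i|\partial_kF_k(R_i)|\le n^{0.1}$ for all $i$ and $k$. The Cauchy–Schwarz inequality and (B.5) now show that w.o.p., uniformly in these $k$,
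$$
-G'(k)=(1+o(1))Q+O\big(n^{0.1}\sqrt{nQ}\big)=(1+o(1))Q.
$$

W.o.p. we also have $|M|\le n^{0.51}N$. Then $|M|/Q\le n^{-0.48}/N=o(\delta)$. On $\mathcal A$, the search interval contains $[\kappa-\delta,\kappa+\delta]$. Thus w.o.p. $G$ has exactly one zero in the search interval, and this zero is $\kappa^*$.

By Lemma B.2, w.o.p. $|\kappa^\diamond-\kappa|\le\sqrt n/(1+L)$, so the final projection has no effect. We conclude that w.o.p.
$$
\widehat\vartheta_{n,\varepsilon}-\vartheta=-(1+o(1))\frac M{2Q}. \tag{B.6}
$$
Steps 1 and 2 give the Gaussian limit.

**Step 4 (Moments):** The final projection and Lemma B.2 give the crude bound
$$
\big\|\sqrt{\mathcal I}\,(\widehat\vartheta_{n,\varepsilon}-\vartheta)\big\|_r\le C_r\sqrt nN\cdot\frac n{1+L}\le C_rn^{5/2}. \tag{B.7}
$$
By the Cauchy–Schwarz inequality, negligible events therefore contribute $o(1)$ to every moment. Outside a negligible event, (B.5) and (B.6) give
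$$
\sqrt{\mathcal I}\,|\widehat\vartheta_{n,\varepsilon}-\vartheta|\le C\big(1+\mathbf 1_{\mathcal S^c}\log^5n\big)\frac{|M|}{\sqrt nN}.
$$
Both random factors are bounded in every $L^r$, by (B.4) and Step 2. All powers of the normalized error are thus uniformly integrable, and the moments converge. ∎
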